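# GMSNP and Finite Structures without Sparse Incomparability

Claude

*Autonomous unpublished manuscript*

## Abstract

A minimal finite factor of a relational structure $\mathbb{S}$ is a finite structure that maps homomorphically to exactly the same finite structures as $\mathbb{S}$. Guzmán-Pro showed that if $\mathbb{S}$ has a finite signature and $\mathrm{CSP}(\mathbb{S})$ is defined by a GMSNP sentence, then $\mathbb{S}$ has a minimal finite factor $\mathbb{C}$, that $\mathbb{C}$ is computable from the sentence, and that $\mathrm{CSP}(\mathbb{C})$ reduces to $\mathrm{CSP}(\mathbb{S})$ in polynomial time. We give a short, self-contained proof of this theorem. It does not use the Sparse Incomparability Lemma, the existence of duals of trees, or the translation of GMSNP into forbidden pattern problems. The factor is a quotient of $\mathbb{S}$, and the reduction is an explicit construction whose analysis needs only $2\times 2$ matrices and a variance bound. The reduction runs in logarithmic space.

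## 1 Introduction

For a possibly infinite structure $\mathbb{S}$, the problem $\mathrm{CSP}(\mathbb{S})$ is to decide whether a finite input structure has a homomorphism to $\mathbb{S}$. Many colouring problems have this form only for an infinite $\mathbb{S}$. One example is colouring the edges of a graph with two colours so that no triangle is monochromatic. The logic GMSNP describes problems of this kind, in which vertices and tuples must be coloured while avoiding finitely many patterns.

Guzmán-Pro [8, Theorem 13] proved that, for every structure $\mathbb{S}$ of finite relational signature with $\mathrm{CSP}(\mathbb{S})$ in GMSNP, some finite structure $\mathbb{C}$ satisfies the following:

- $\mathbb{C}$ and $\mathbb{S}$ map to the same finite structures,
- there is a polynomial-time reduction from $\mathrm{CSP}(\mathbb{C})$ to $\mathrm{CSP}(\mathbb{S})$, and
- $\mathbb{C}$ is computable from any GMSNP sentence, or finite set of forbidden patterns, that defines $\mathrm{CSP}(\mathbb{S})$.

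This carries hardness results, such as the Hell–Nešetřil theorem [9], from finite templates to infinite ones [8, Section 4].

The proof in [8], which is the only one we know of, rests on three substantial results:

1. the translation of GMSNP into forbidden pattern problems, through the logic $\mathrm{MMSNP}_2$ [3, 12];
2. the existence of duals of finite sets of trees [15];
3. Kun's deterministic Sparse Incomparability Lemma [10], which turns an instance of a finite CSP into an equivalent instance of large girth.

The third is the deepest. Its proof combines Ramanujan graphs, a probabilistic construction of small expanding structures, and a rewiring algorithm that removes short cycles. It is still the standard tool for such reductions (see, e.g., [1]). Ramsey theory gives reductions that avoid it for the subclass MMSNP [4] and for forbidden edge-coloured cliques [2], but these do not cover GMSNP.

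In this note we prove the whole theorem without any of the three results. The main observation is that large girth is more than one needs. When an instance $\mathbb{A}$ is replaced by a structure $\mathbb{B}\to\mathbb{A}$, short cycles in $\mathbb{B}$ are harmless as long as, on each small part of $\mathbb{B}$, the map to $\mathbb{A}$ factors through a forest. Such a $\mathbb{B}$ can be written down directly. We take a cover of $\mathbb{A}$ of large girth, raise its fibres to a fixed power, and allow every tuple to be wrong in a small fraction of the coordinates. Any few tuples are simultaneously right in some coordinate, and this gives the forest. Dense subsets of a Hamming space lie close to each other, and this makes $\mathbb{B}$ as hard to colour as $\mathbb{A}$.

Several ingredients are borrowed. Replacing vertices by fibres and decoding by the most frequent value is the scheme of Feder and Vardi [7] and Kun [10]. In fact $\mathbb{B}$ is a twisted product in the sense of [10], although its fibre does not have large girth. The cover comes from Margulis's girth argument [13], which uses Sanov's free pair of matrices. The power is a variant of the one-tolerant powers of Larose, Loten and Tardif [11, Section 4.2], and approximate adjacency plays a similar role in the Borsuk graphs of Erdős and Hajnal [5]. The variance bound is a standard martingale argument [14]. Classifying vertices by rooted trees is familiar from the theory of dualities [6, 15], and trees are lifted from a quotient in [11, Lemma 4.1]. Our contribution is to weaken the girth requirement, to meet the weaker requirement by combining these tools, and to check that it suffices for GMSNP.

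Section 2 fixes the definitions. Section 3 contains the entire proof. In Section 4 we record two by-products and the limits of the method.

## 2 Preliminaries

Throughout, $\tau$ is a finite relational signature whose arities lie between $1$ and $r$. Structures are $\tau$-structures unless stated otherwise. We write $\mathbb{A},\mathbb{B},\dots$ for structures and $A,B,\dots$ for their non-empty vertex sets.

### 2.1 CSPs and relational structures

A *fact* of $\mathbb{A}$ is an expression $R(a_1,\dots,a_n)$ with $R\in\tau$ and $(a_1,\dots,a_n)\in R(\mathbb{A})$. A *substructure* consists of some of the vertices and some of the facts on them, so it need not be induced. A *homomorphism* is a map between vertex sets that sends facts to facts, and $\mathbb{A}\to\mathbb{B}$ means that one exists. The class $\mathrm{CSP}(\mathbb{S})$ consists of the finite $\mathbb{A}$ with $\mathbb{A}\to\mathbb{S}$.

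Two structures are *homomorphically equivalent* if each maps to the other. The *core* of a finite structure is a homomorphically equivalent structure with the fewest vertices. It is unique up to isomorphism and can be found by exhaustive search.

A finite structure $\mathbb{C}$ is a *minimal finite factor* of $\mathbb{S}$ if the conditions $\mathbb{S}\to\mathbb{D}$ and $\mathbb{C}\to\mathbb{D}$ are equivalent for all finite $\mathbb{D}$. Any two minimal finite factors of $\mathbb{S}$ are homomorphically equivalent.

### 2.2 Forests and girth

The *incidence graph* of $\mathbb{A}$ is the bipartite multigraph on the vertices and facts of $\mathbb{A}$ that has, for each fact $e=R(a_1,\dots,a_n)$ and each $i\le n$, an edge $(e,i)$ joining $e$ to $a_i$. Two parallel edges form a cycle. We call $\mathbb{A}$ a *forest* or a *tree* if its incidence graph is one. It has *girth larger than $l$* if its incidence graph has no cycle of length at most $2l$. In that case every substructure with at most $l$ facts is a forest.

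### 2.3 Forbidden pattern problems

A *colouring* of a structure gives a colour to each vertex and each fact. A colouring of $\mathbb{A}$ can be *pulled back* along a homomorphism $\mathbb{B}\to\mathbb{A}$, by giving each vertex and fact of $\mathbb{B}$ the colour of its image.

Fix finitely many colours for vertices and, for each $R\in\tau$, finitely many colours for $R$-facts. Let $\mathcal{F}$ be a finite set of finite structures coloured in this way, called *patterns*. Then $\mathrm{FPP}(\mathcal{F})$ is the class of finite structures that can be coloured so that no pattern has a colour-preserving homomorphism to them.

### 2.4 GMSNP

A GMSNP sentence has the form
$$\Phi=\exists X_1\dots\exists X_p\ \forall\bar x\ \bigwedge_i\neg(\alpha_i\wedge\beta_i),$$
where $\sigma=\{X_1,\dots,X_p\}$ is a set of new relation symbols and

- $\alpha_i$ is a conjunction of $\tau$-atoms, $\sigma$-atoms and equalities,
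- $\beta_i$ is a conjunction of negated $\sigma$-atoms, and
- each conjunct of $\beta_i$ has a *guard*, that is, an atom of $\alpha_i$ containing all its variables.

Allowing equalities only enlarges the class of sentences. The guard $x=x$ lets us negate any atom in a single variable. We say that $\Phi$ *defines* $\mathrm{CSP}(\mathbb{S})$ if this is its class of finite models, and then that $\mathrm{CSP}(\mathbb{S})$ *is in* GMSNP.

We need only the obvious direction of the correspondence with forbidden patterns.

**Remark 1.** *A GMSNP sentence whose class of finite models is $\mathrm{FPP}(\mathcal{F})$ can be computed from $\mathcal{F}$.* Take a unary symbol $X_c$ for each vertex colour $c$, and a symbol $X_{R,c}$ of the arity of $R$ for each colour $c$ of $R$-facts. Use the clauses $\neg(x=x\wedge\bigwedge_c\neg X_c(x))$ and $\neg(R(\bar x)\wedge\bigwedge_c\neg X_{R,c}(\bar x))$. For each pattern, add the negation of the conjunction that lists its facts and colours. A valid colouring witnesses this sentence. Conversely, a witness gives a valid colouring once we keep one colour for each vertex and fact.

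## 3 Locally acyclic homomorphisms

Let $\mathbb{B}$ be a finite structure and $l$ a positive integer. We call a homomorphism $f\colon\mathbb{B}\to\mathbb{A}$ *$l$-acyclic* if, for every substructure $\mathbb{F}$ of $\mathbb{B}$ with at most $l$ facts, the restriction of $f$ to $\mathbb{F}$ is a composition of homomorphisms
$$\mathbb{F}\to\mathbb{T}\to\mathbb{A},$$
where $\mathbb{T}$ is a finite forest with at most $l$ facts. If $f$ is $l$-acyclic, then so is its composition with any homomorphism $\mathbb{A}\to\mathbb{C}$.

### 3.1 Covers and tolerant powers

Let $\mathbb{A}$ be a finite structure and $\Gamma$ a finite group. Choose an element $g_{e,i}\in\Gamma$ for each edge $(e,i)$ of the incidence graph of $\mathbb{A}$. These data define a *cover* $\mathbb{A}'$ with vertex set $A\times\Gamma$. For each fact $e=R(a_1,\dots,a_n)$ of $\mathbb{A}$ and each $\gamma\in\Gamma$, the cover has the fact
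$$e_\gamma=R\big((a_1,\gamma g_{e,1}),\dots,(a_n,\gamma g_{e,n})\big).$$
The projection $(a,\gamma)\mapsto a$ is a homomorphism $\mathbb{A}'\to\mathbb{A}$.

**Lemma 2.** *Given a finite structure $\mathbb{A}$ and a positive integer $l$, one can compute $\Gamma$ and the elements $g_{e,i}$ so that $\mathbb{A}'$ has girth larger than $l$. For fixed $l$, the order of $\Gamma$ and the running time are polynomial in the size of $\mathbb{A}$.*

*Proof.* Number the edges of the incidence graph of $\mathbb{A}$ by $1,\dots,m$. We may assume $m\ge1$. Put
$$P=\begin{pmatrix}1&2\\0&1\end{pmatrix},\qquad Q=\begin{pmatrix}1&0\\2&1\end{pmatrix},\qquad M_j=P^jQ^j=\begin{pmatrix}1+4j^2&2j\\2j&1\end{pmatrix}.$$
Let $q=(7m^2)^{2l}+2$ and $\Gamma=\mathrm{SL}_2(\mathbb{Z}/q\mathbb{Z})$, so that $|\Gamma|\le q^4$. Assign $M_j \bmod q$ to the edge numbered $j$.

In the incidence graph of $\mathbb{A}'$, give the edge $(e_\gamma,i)$ the number of $(e,i)$. Edges with the same number form a matching. Crossing an edge numbered $j$ from a fact to a vertex multiplies the group coordinate on the right by $M_j$. So a cycle of length $2c\le 2l$, read starting from a fact, yields numbers $j_1,\dots,j_{2c}$, with consecutive ones distinct, such that the integer matrix
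$$W=M_{j_1}M_{j_2}^{-1}\cdots M_{j_{2c-1}}M_{j_{2c}}^{-1}$$
is congruent to $I$ modulo $q$. In each row of $M_j^{\pm1}$ the absolute values sum to at most $7m^2$. Hence the entries of $W$ have absolute value at most $q-2$, and so $W=I$.

On the other hand,
$$W=P^{j_1}Q^{j_1-j_2}P^{j_3-j_2}\cdots Q^{j_{2c-1}-j_{2c}}P^{-j_{2c}},$$
and all exponents are non-zero. A non-zero power of $P$ sends a column vector $(x,y)$ with $|x|<|y|$ to one with $|x|>|y|$, and a non-zero power of $Q$ does the reverse. Thus $W$ sends $(0,1)$ to a vector with $|x|>|y|$, contradicting $W=I$. □

For a word $w$ and a non-empty set $Y$ of words of the same length, let $\mathrm{dist}(w,Y)$ be the least number of coordinates in which $w$ differs from a word of $Y$. It is essential that the next bound does not depend on the size of the alphabet.

**Lemma 3.** *Let $\Gamma$ be a non-empty finite set, let $k,t$ be positive integers, and let $Y\subseteq\Gamma^t$ satisfy $|Y|\ge|\Gamma|^t/k$. For a uniformly random $w\in\Gamma^t$, the expectation of $\mathrm{dist}(w,Y)$ is at most $\sqrt{kt}$.*

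*Proof.* Let $Z=\mathrm{dist}(w,Y)$ and $Z_j=\mathrm{E}[Z\mid w_1,\dots,w_j]$. The coordinates of $w$ are independent, and changing one of them changes $Z$ by at most $1$. Hence $|Z_j-Z_{j-1}|\le1$. These $t$ martingale differences are uncorrelated and sum to $Z-\mathrm{E}Z$, so $\mathrm{Var}\,Z\le t$. Since $Z=0$ with probability at least $1/k$, we also have $\mathrm{Var}\,Z\ge(\mathrm{E}Z)^2/k$. □

The following statement takes the place of the Sparse Incomparability Lemma.

**Theorem 4.** *Given a finite structure $\mathbb{A}$ and positive integers $k,l$, one can compute a finite structure $\mathbb{B}=\mathbb{B}_{k,l}(\mathbb{A})$ such that*

- *(a) there is an $l$-acyclic homomorphism $\mathbb{B}\to\mathbb{A}$, and*
- *(b) if $\mathbb{B}\to\mathbb{D}$ and $|D|\le k$, then $\mathbb{A}\to\mathbb{D}$.*

*For fixed $\tau$, $k$ and $l$, the computation takes polynomial time.*

*Proof.* Take $\Gamma$ and $\mathbb{A}'$ from Lemma 2. Let $t=kr^2l^2+1$, so that $r\sqrt{kt}<t/l$. Put $B=A\times\Gamma^t$, and for $1\le j\le t$ define $\pi_j\colon B\to A\times\Gamma$ by $\pi_j(a,x)=(a,x_j)$. Call a coordinate $j$ *bad* for an expression $R(b_1,\dots,b_n)$ if $R(\pi_j(b_1),\dots,\pi_j(b_n))$ is not a fact of $\mathbb{A}'$. The facts of $\mathbb{B}$ are the expressions with fewer than $t/l$ bad coordinates. Since $t$ does not depend on $\mathbb{A}$, the time bound holds.

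(a) Let $f(a,x)=a$, and let $\mathbb{F}$ be a substructure of $\mathbb{B}$ with at most $l$ facts. These facts together have fewer than $t$ bad coordinates, so some $\pi_j$ is a homomorphism $\mathbb{F}\to\mathbb{A}'$. The images of the vertices and facts of $\mathbb{F}$ form a substructure $\mathbb{T}$ of $\mathbb{A}'$ with at most $l$ facts, which is therefore a forest. On $\mathbb{F}$, the map $f$ is $\pi_j$ followed by the projection $\mathbb{T}\to\mathbb{A}$. Applied to single facts, this also shows that $f$ is a homomorphism.

(b) Let $h\colon\mathbb{B}\to\mathbb{D}$ be a homomorphism. For $a\in A$, let $h'(a)$ be a most frequent value of $h$ on $\{a\}\times\Gamma^t$. Then the set
$$Y_a=\{x\in\Gamma^t: h(a,x)=h'(a)\}$$
has at least $|\Gamma|^t/k$ elements. We show that $h'$ preserves each fact $e=R(a_1,\dots,a_n)$ of $\mathbb{A}$.

If $w\in\Gamma^t$ is uniformly random, then so is each word $wg_{e,i}=(w_1g_{e,i},\dots,w_tg_{e,i})$. By Lemma 3 and linearity of expectation, some $w$ satisfies
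$$\sum_{i=1}^n\mathrm{dist}(wg_{e,i},Y_{a_i})\le r\sqrt{kt}<t/l.$$
Choose $x^i\in Y_{a_i}$ nearest to $wg_{e,i}$, and consider the expression $R((a_1,x^1),\dots,(a_n,x^n))$. Outside a set of fewer than $t/l$ coordinates $j$, we have $x^i_j=w_jg_{e,i}$ for all $i$, so $\pi_j$ sends this expression to the fact $e_{w_j}$ of $\mathbb{A}'$. The expression is therefore a fact of $\mathbb{B}$. Its image under $h$ is $R(h'(a_1),\dots,h'(a_n))$, which is thus a fact of $\mathbb{D}$. □

### 3.2 A finite quotient

Next we collapse an arbitrary coloured structure to a finite one without creating new small forests.

**Lemma 5.** *Let $\mathbb{S}$ be a possibly infinite structure coloured from a finite set $K$, and let $l$ be a positive integer. There is a finite coloured structure $\mathbb{C}$ such that*

- *$\mathbb{S}\to\mathbb{C}$ when colours are ignored,*
- *every finite coloured forest with at most $l$ facts that has a colour-preserving homomorphism to $\mathbb{C}$ also has one to $\mathbb{S}$, and*
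- *$|C|$ is at most a number $N$ computable from $\tau$, $K$ and $l$.*

*Proof.* Consider the pairs $(\mathbb{T},v)$, where $\mathbb{T}$ is a $K$-coloured tree with at most $l$ facts and $v\in T$. Such a tree has at most $rl$ vertices, so the number $M$ of these pairs up to isomorphism is finite and computable. Say that $(\mathbb{T},v)$ *fits at* $s\in S$ if some colour-preserving homomorphism $\mathbb{T}\to\mathbb{S}$ sends $v$ to $s$. Write $s\sim s'$ if the same pairs fit at $s$ and at $s'$. There are at most $N=2^M$ classes. The trees without facts show that equivalent vertices have the same colour.

The vertices of $\mathbb{C}$ are the classes of $\sim$, and its facts are the images of the facts of $\mathbb{S}$. Give each vertex and fact of $\mathbb{C}$ the colour of one of its preimages. The first and third items hold by construction. The second follows by applying the next claim to each component of the forest.

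*Claim. Let $(\mathbb{T},v)$ be a pair as above and let $f\colon\mathbb{T}\to\mathbb{C}$ be a colour-preserving homomorphism. Then $(\mathbb{T},v)$ fits at every member of the class $f(v)$.*

We use induction on the number of facts. If there are none, then $T=\{v\}$, and all members of $f(v)$ have the colour of $v$. Otherwise $v$ occurs in a fact $e=R(v_1,\dots,v_n)$, say $v=v_j$. Deleting $e$ splits $\mathbb{T}$ into disjoint trees $\mathbb{T}_1,\dots,\mathbb{T}_n$ with $v_i\in T_i$. By the definition of $\mathbb{C}$, there is a fact $R(s_1,\dots,s_n)$ of $\mathbb{S}$ with the colour of $e$ and with $s_i\in f(v_i)$ for all $i$. By induction, $(\mathbb{T}_i,v_i)$ fits at $s_i$. The union of these $n$ homomorphisms shows that $(\mathbb{T},v)$ fits at $s_j$. By the definition of $\sim$, it then fits at every member of $f(v)$. □

### 3.3 GMSNP templates have minimal finite factors

We apply Lemma 5 to a colouring that records the existentially quantified relations.

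**Lemma 6.** *From a GMSNP sentence $\Phi$ defining $\mathrm{CSP}(\mathbb{S})$ one can compute positive integers $l$ and $N$ for which there exists a structure $\mathbb{C}$ such that*

- *$|C|\le N$ and $\mathbb{S}\to\mathbb{C}$, and*
- *every finite structure with an $l$-acyclic homomorphism to $\mathbb{C}$ maps to $\mathbb{S}$.*

*Proof.* Every finite induced substructure of $\mathbb{S}$ satisfies $\Phi$. By propositional compactness, $\mathbb{S}$ has a $(\tau\cup\sigma)$-expansion $\mathbb{S}^+$ in which no conjunction $\alpha_i\wedge\beta_i$ is satisfied.

By a *block* we mean a vertex $s$, whose tuple of *entries* is $(s)$, or a fact $R(s_1,\dots,s_n)$, whose tuple of entries is $(s_1,\dots,s_n)$. Colour each block of $\mathbb{S}$ with entries $(s_1,\dots,s_n)$ by the set
$$\{(X,i_1,\dots,i_d): X\in\sigma \text{ and } X(s_{i_1},\dots,s_{i_d})\text{ holds in }\mathbb{S}^+\}.$$
These colours lie in a finite set $K$ determined by $\sigma$ and $r$. Let $l\ge 1$ bound the number of atoms in each $\alpha_i$, and take $\mathbb{C}$ and $N$ from Lemma 5. This gives the first item.

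Let $f\colon\mathbb{B}\to\mathbb{C}$ be $l$-acyclic. It suffices to show that $\mathbb{B}\models\Phi$. Pull back the colouring of $\mathbb{C}$ along $f$. Define an expansion $\mathbb{B}^+$ as follows: for each block of $\mathbb{B}$ with entries $(b_1,\dots,b_n)$ and each $(X,i_1,\dots,i_d)$ in its colour, put $(b_{i_1},\dots,b_{i_d})$ into $X$. No other tuples are put into $X$.

Suppose that an assignment $u$ satisfies some $\alpha_i\wedge\beta_i$ in $\mathbb{B}^+$. Choose a block for each atom of $\alpha_i$:

- for a $\tau$-atom $R(\bar z)$, the fact $R(u(\bar z))$;
- for an equality $z=z'$, the vertex $u(z)$;
- for a $\sigma$-atom $X(\bar z)$, a block that put $u(\bar z)$ into $X$.

In each case, the values of the variables of the atom are among the entries of its block.

Let $\mathbb{F}$ consist of all vertices of $\mathbb{B}$ and the at most $l$ chosen facts. On $\mathbb{F}$, the map $f$ factors as $\mathbb{F}\to\mathbb{T}\to\mathbb{C}$, where $\mathbb{T}$ is a finite forest with at most $l$ facts. Once the colouring of $\mathbb{C}$ is pulled back to $\mathbb{T}$, both maps preserve colours. Lemma 5 gives a colour-preserving homomorphism $\mathbb{T}\to\mathbb{S}$, and hence a colour-preserving homomorphism $h\colon\mathbb{F}\to\mathbb{S}$.

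We check that $h\circ u$ satisfies $\alpha_i\wedge\beta_i$ in $\mathbb{S}^+$. The equalities and $\tau$-atoms hold because $h$ is a homomorphism. Each $\sigma$-atom of $\alpha_i$ holds because $h$ preserves the colour of its block. Now let $\neg X(\bar z)$ be a conjunct of $\beta_i$, and let $(b_1,\dots,b_n)$ be the entries of the block chosen for its guard. Then $u(\bar z)=(b_{i_1},\dots,b_{i_d})$ for some indices. This tuple is not in $X$, so the colour of the block does not contain $(X,i_1,\dots,i_d)$. The image of the block under $h$ has the same colour, so $X(h(u(\bar z)))$ fails in $\mathbb{S}^+$, as required.

This contradicts the choice of $\mathbb{S}^+$. Hence no such $u$ exists, and $\mathbb{B}\models\Phi$. □

**Theorem 7** (Guzmán-Pro [8, Theorem 13]). *Let $\mathbb{S}$ be a structure of finite relational signature with $\mathrm{CSP}(\mathbb{S})$ in GMSNP. Then there is a finite structure $\mathbb{C}$ such that*

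- *$\mathbb{C}$ is a minimal finite factor of $\mathbb{S}$,*
- *there is a polynomial-time many-one reduction from $\mathrm{CSP}(\mathbb{C})$ to $\mathrm{CSP}(\mathbb{S})$, and*
- *$\mathbb{C}$ is computable from any GMSNP sentence defining $\mathrm{CSP}(\mathbb{S})$, and from any finite set of patterns $\mathcal{F}$ with $\mathrm{FPP}(\mathcal{F})=\mathrm{CSP}(\mathbb{S})$.*

*Proof.* Let $\Phi$ define $\mathrm{CSP}(\mathbb{S})$, and take $l$, $N$ and $\mathbb{C}$ from Lemma 6. If $\mathbb{A}$ is finite and $\mathbb{A}\to\mathbb{C}$, then Theorem 4(a) gives an $l$-acyclic homomorphism $\mathbb{B}_{k,l}(\mathbb{A})\to\mathbb{C}$. So by Lemma 6, for every $k$,
$$\mathbb{A}\to\mathbb{C}\quad\Longrightarrow\quad\mathbb{B}_{k,l}(\mathbb{A})\to\mathbb{S}.\tag{1}$$

For the first item, let $\mathbb{D}$ be finite. If $\mathbb{C}\to\mathbb{D}$, then $\mathbb{S}\to\mathbb{C}\to\mathbb{D}$. If $\mathbb{S}\to\mathbb{D}$, then (1) gives $\mathbb{B}_{|D|,l}(\mathbb{C})\to\mathbb{S}\to\mathbb{D}$, and so $\mathbb{C}\to\mathbb{D}$ by Theorem 4(b).

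For the second item, suppose that $\mathbb{B}_{N,l}(\mathbb{A})\to\mathbb{S}$. Since $\mathbb{S}\to\mathbb{C}$ and $|C|\le N$, Theorem 4(b) gives $\mathbb{A}\to\mathbb{C}$. Together with (1), this shows that
$$\mathbb{A}\to\mathbb{C}\iff\mathbb{B}_{N,l}(\mathbb{A})\to\mathbb{S}\iff\mathbb{B}_{N,l}(\mathbb{A})\models\Phi.\tag{2}$$
Thus $\mathbb{A}\mapsto\mathbb{B}_{N,l}(\mathbb{A})$ is the required reduction.

For the third item, note that the last condition in (2) is decidable given $\Phi$ and $\mathbb{A}$. So from $\Phi$ we can list, up to isomorphism, all structures with at most $N$ vertices that map to $\mathbb{C}$. Their disjoint union maps to $\mathbb{C}$ and contains a copy of $\mathbb{C}$. We output the core of this union, which is the core of $\mathbb{C}$. Replacing $\mathbb{C}$ by its core preserves the first two items. Up to isomorphism the output does not depend on $\Phi$, because all minimal finite factors of $\mathbb{S}$ are homomorphically equivalent. If we are given $\mathcal{F}$, we first compute a sentence by Remark 1. □

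## 4 Applications and discussion

### 4.1 Large girth and logarithmic space

In both corollaries, $\mathbb{S}$ and $\mathbb{C}$ are as in Theorem 7. The first recovers [8, Lemma 12], which was the starting point of the original proof.

**Corollary 8.** *There is a positive integer $l$ such that a finite structure of girth larger than $l$ maps to $\mathbb{S}$ if and only if it maps to $\mathbb{C}$.*

*Proof.* By homomorphic equivalence, we may take $\mathbb{C}$ and $l$ from Lemma 6. Every homomorphism from a finite structure of girth larger than $l$ is $l$-acyclic, since we can take $\mathbb{T}=\mathbb{F}$. The two items of Lemma 6 now give the two directions. □

The second uses the explicit form of the reduction.

**Corollary 9.** *$\mathrm{CSP}(\mathbb{C})$ reduces to $\mathrm{CSP}(\mathbb{S})$ in logarithmic space.*

*Proof.* In the construction of $\mathbb{B}_{N,l}(\mathbb{A})$, the modulus $q$ is polynomial in the size of $\mathbb{A}$ and $t$ is a constant. A vertex is thus a string of logarithmic length, and we can run through all expressions $R(b_1,\dots,b_n)$. Such an expression is discarded unless its projection to $A$ is a fact $e$ of $\mathbb{A}$. If it is, we find the numbers of the edges $(e,i)$ by counting along the input. A bounded number of arithmetic operations modulo $q$ then determines the bad coordinates. □

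### 4.2 Limits of the method

Theorem 4 is not a new proof of the Sparse Incomparability Lemma. The structure $\mathbb{B}_{k,l}(\mathbb{A})$ has short cycles as soon as $\mathbb{A}$ has a fact of arity at least two, so arguments that really require large girth still need [10]. We have also made no attempt to keep the degree of the polynomial small.

Finally, the group $\Gamma$ grows with the input, so our reduction does not replace each fact by a fixed gadget. It therefore does not settle whether $\mathbb{S}$ primitively positively constructs its minimal finite factor [8, Question 22].
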